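# Stable duality in infinite linear programming and $c_0$-sums of reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear programs with uniformly bounded constraint functionals, posed on a Banach space $X$. We characterize the problems whose duality gap remains zero under all small uniform perturbations of the right-hand side and the objective, and we compute the radius of this stability. The decisive condition is weak compactness of the nearly active constraints. We then determine the spaces on which such a problem exists. A separable space has one if and only if it embeds in a $c_0$-sum of reflexive spaces. There is none on $\ell_1$, $\ell_\infty$, $L_1[0,1]$, $C[0,1]$ or any nonreflexive dual space. On these spaces, for every bounded family of constraint functionals, the gap is positive on an open dense subset of the stably consistent data. The results cover both the Haar dual and duals with integrable multipliers. For the latter we also allow perturbations of all the data. A separable space then has a stable problem if and only if it is reflexive or embeds in $c_0$.

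**Keywords** Linear programming · Infinite dimensions · Duality gap · Stability · Weak compactness · Subspaces of $c_0$

## 1 Introduction

A problem of linear infinite programming (LIP) on a real Banach space $X$ has the form

$$P:\quad \inf_{x\in X}\{\langle c,x\rangle:\ \langle a_t,x\rangle\ge b_t,\ t\in T\},$$

where $c,a_t\in X^*$ and $b_t\in\mathbb R$. Its *Haar dual* is

$$D:\quad \sup\Big\{\sum_{t}\lambda_tb_t:\ \sum_t\lambda_ta_t=c,\ \ \lambda\ge0\text{ finitely supported}\Big\}.$$

The difference of the optimal values, the *duality gap*, can be positive even when both problems are consistent. Since the data are seldom known exactly, one would like the gap to vanish for all nearby data as well. This property is called *0-stability*.

For $X=\mathbb R^n$, 0-stability was studied in [11] under seven scenarios, according to which of $a,b,c$ may vary. Goberna, López, Ridolfi and Vera de Serio [10] took the question to Banach spaces. In their Scenario 4, where $b$ and $c$ vary, they show that the strong Slater condition and $c\in\operatorname{int}\operatorname{cone}\{a_t\}$ are necessary. Their sufficient condition is a closedness property imposed on every nearby problem [10, Proposition 14]. This leaves two questions. Which problems are 0-stable? On which decision spaces do such problems exist at all?

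Related work includes the study of the duality gap function in [17], and criteria for duality under perturbations expressed through epigraphical or hypographical sets [5,15]. See [1] for the classical theory. The closest recent paper is that of Correa, Hantoute and López [3], who compare an infinite convex program with its relaxation to $X^{**}$. They show that every nonreflexive dual space has a linear program for which the two values differ, and they close this gap by reinforcing the relaxation. The related difficulty that Slater's condition may produce only singular multipliers is discussed in [16]. To our knowledge, neither question has been answered before.

We answer both under the standing assumption $\sup_t\|a_t\|<\infty$, which cannot be omitted (Example 10). Besides $D$, we treat the dual with integrable multipliers, also for constraints that hold almost everywhere on a measure space. The main results are as follows.

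* With integrable multipliers, 0-stability in Scenario 4 is equivalent to three primal conditions: the strong Slater condition, bounded sublevel sets, and weak compactness of the constraints that are nearly active at each nearly optimal point. The Haar dual requires in addition that a certain cone have interior points (Theorem 6). Theorem 7 gives the exact radius of 0-stability.
* Theorem 11 characterizes the Banach spaces that admit a 0-stable problem in Scenario 4. **A separable space admits one if and only if it is isomorphic to a subspace of a $c_0$-sum of reflexive spaces** (Theorem 12).
* If $X$ admits none, then, for every bounded family of constraint functionals, the pairs $(b,c)$ with zero gap form a meagre set. The gap is finite and positive on an open dense subset of the stably primal-dual consistent pairs (Theorem 15).

There are parallel results for integrable multipliers in Scenario 1, where all the data vary. Table 1 summarizes the separable case.

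**Table 1** Existence of a 0-stable problem with bounded constraint functionals on a separable space

| Decision space | Example | Scenario 4 (either dual) | Scenario 1 (integrable multipliers) |
|---|---|---|---|
| Reflexive | $L_2[0,1]$ | Yes | Yes |
| Embeds in $c_0$ | $c_0$ | Yes | Yes |
| Neither, but embeds in a $c_0$-sum of reflexive spaces | $c_0\oplus\ell_2$ | Yes | No |
| Any other | $\ell_1$, $C[0,1]$ | No | No |

As in [10], $c$ is perturbed in the whole of $X^*$, and $b$ by arbitrary bounded (measurable) functions. We make no claim about narrower classes of perturbations or about finitely additive multipliers.

Section 2 fixes the setting. Section 3 relates the gap to the nearly active constraints, and Sect. 4 characterizes 0-stability. Section 5 identifies the admissible decision spaces, and Sect. 6 deals with generic gaps.

## 2 Preliminaries

Throughout, $X\neq\{0\}$ is a real Banach space, regarded as a subspace of $X^{**}$. The symbols $\operatorname{int}$ and $\operatorname{cl}$ refer to the norm topology, $B_Y$ is the closed unit ball of $Y$, and embeddings are linear isomorphic embeddings. The classical theorems of Banach space theory that we quote by name can be found in [8]. We also use the fact that an upper semicontinuous concave function on a Banach space is continuous on every open set on which it is finite.

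Let $\mu$ be either a nonzero $\sigma$-finite measure on $T$, or the counting measure on an arbitrary nonempty set $T$ (the *discrete case*). Then $L_\infty=L_1^*$. Relations between functions or subsets of $T$ are understood up to null sets.

A *parameter* is a triple $\theta=(A,b,c)$, where $A:X\to L_\infty$ is a bounded operator, $b:T\to\mathbb R$ is measurable, and $c\in X^*$. In the discrete case $Ax=(\langle a_t,x\rangle)_{t\in T}$ and $\|A\|=\sup_t\|a_t\|$. We use the complete extended distance

$$\|\theta'-\theta\|=\max\{\|A'-A\|,\ \|b'-b\|_\infty,\ \|c'-c\|\}.$$

Following the numbering of [10], the parameter space $\Theta$ is obtained by varying $(A,b,c)$ in Scenario 1, $(b,c)$ in Scenario 4, and $b$ in Scenario 6.

Define $A^\top:L_1\to X^*$ by $\langle A^\top\lambda,x\rangle=\int\lambda\,Ax\,d\mu$. Its adjoint $\widehat A:X^{**}\to L_\infty$ extends $A$ and has the same norm. Put $\Lambda=\{\lambda\in L_1:\lambda\ge0,\ \lambda b\in L_1\}$. The primal problem, its *bidual relaxation* and its *integral dual* are

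$$\begin{aligned}
P&:\ \inf\{\langle c,x\rangle: x\in F(\theta)\},\qquad F(\theta):=\{x\in X:Ax\ge b\},\\
P^{**}&:\ \inf\{\langle c,z\rangle: z\in X^{**},\ \widehat Az\ge b\},\\
D_1&:\ \sup\Big\{\int\lambda b\,d\mu:\ \lambda\in\Lambda,\ A^\top\lambda=c\Big\}.
\end{aligned}$$

The Haar dual $D$ is considered only in the discrete case. With the usual conventions for inconsistent problems, the optimal values satisfy

$$v^D\le v^{D_1}\le v^{**}\le v^P. \tag{1}$$

Let $g=v^P-v^D$ if $P$ and $D$ are consistent, and $g=+\infty$ otherwise. Define $g_1$ in the same way from $D_1$. A gap function is *0-stable around* $\theta$ if it vanishes on a neighborhood of $\theta$ in $\Theta$.

The *strong Slater condition* holds at $\theta$ if

$$A\hat x-b\ge\sigma\quad\text{for some }\hat x\in X\text{ and some constant }\sigma>0. \tag{2}$$

We call $\theta$ *regular* if (2) holds and $c$ has bounded sublevel sets on $F(\theta)$. By convexity, the latter means that

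$$\langle c,x\rangle\ge\kappa\|x\|-m\quad\text{for all }x\in F(\theta) \tag{3}$$

for some $\kappa>0$ and $m\ge0$. Inequality (3) says that $v^P(A,b,\cdot)\ge-m$ on $c+\kappa B_{X^*}$. This function is concave and upper semicontinuous. Hence, under (2), $\theta$ is regular if and only if $v^P(A,b,\cdot)$ is finite near $c$. We denote the set of regular parameters by $\Omega$.

Consider the convex cone

$$K_1(\theta)=\Big\{\Big(A^\top\lambda,\int\lambda b\,d\mu-s\Big):\lambda\in\Lambda,\ s\ge0\Big\}\subset X^*\times\mathbb R.$$

In the discrete case, restricting to finitely supported $\lambda$ gives the cone $K(\theta)$ of [10], and $\operatorname{cl}K(\theta)=\operatorname{cl}K_1(\theta)$. Neither cone depends on $c$.

Part (i) of the next lemma is a form of Duffin's asymptotic duality [6], and part (ii) uses the convex series argument of [13].

**Lemma 1** (Dual values) *Let $F(\theta)\ne\emptyset$.*

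(i) *If $\beta\in\mathbb R$ and $\beta\le v^{**}(\theta)$, then $(c,\beta)\in\operatorname{cl}K_1(\theta)$.*

(ii) *If (2) holds and $v^{**}(A,b,\cdot)$ is finite near $c$, then $v^{D_1}(\theta)=v^{**}(\theta)$. In the discrete case, if also $\operatorname{int}K(\theta)\neq\emptyset$, then $v^D(\theta)=v^{**}(\theta)$.*

(iii) *In the discrete case, if (2) holds and $\operatorname{int}K(\theta)\ne\emptyset$, then $\operatorname{int}K(A,b',c')\ne\emptyset$ whenever $\|b'-b\|_\infty<\infty$.*

**Proof** (i) Otherwise there is $(z,\alpha)\in X^{**}\times\mathbb R$ with $\langle c,z\rangle<\alpha\beta$ and $\langle u,z\rangle\ge\alpha s$ for all $(u,s)\in K_1(\theta)$. The point $(0,-1)$ gives $\alpha\ge0$. Taking for $\lambda$ the indicators of sets of finite measure on which $b$ is bounded gives $\widehat Az\ge\alpha b$.

Let $x_0\in F(\theta)$. For small $\tau>0$, the point $(z+\tau x_0)/(\alpha+\tau)$ is feasible for $P^{**}$ and has objective value less than $\beta$. This is a contradiction.

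(ii) Fix $\beta<v^{**}(\theta)$ and put $p=(c,\beta)$. The function $v^{**}(A,b,\cdot)$ is continuous at $c$. By (i), $\operatorname{cl}K_1(\theta)$ therefore contains a closed ball with center $p$ and some radius $\delta>0$. Starting from $e_0=0$, choose recursively $p_n\in K_1(\theta)$ such that $e_n:=2(p+e_{n-1}-p_n)$ has norm at most $\delta$. Then $(p_n)$ is bounded and $p=\sum_{n\ge1}2^{-n}p_n$.

Let $(\lambda_n,s_n)$ represent $p_n=(u_n,\beta_n)$. We have

$$\int\lambda_n(A\hat x-b)\,d\mu+s_n=\langle u_n,\hat x\rangle-\beta_n. \tag{4}$$

By (2), the sequences $\|\lambda_n\|_1$, $\|\lambda_nb\|_1$ and $s_n$ are bounded. Thus $\sum2^{-n}\lambda_n\in\Lambda$ and $p\in K_1(\theta)$, so $v^{D_1}(\theta)\ge\beta$.

If the convex set $K(\theta)$ has interior points, then $p\in\operatorname{int}\operatorname{cl}K(\theta)=\operatorname{int}K(\theta)$, so $v^D(\theta)\ge\beta$.

(iii) Let $O\subset K(\theta)$ be nonempty, open and bounded. By (4), the multipliers representing its points satisfy $\|\lambda\|_1\le M$ for some $M$. Hence $O-(0,M\|b'-b\|_\infty)\subset K(A,b',c')$. □

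## 3 Nearly active constraints

For $\varepsilon>0$, define the sets of nearly optimal points and of nearly active indices by

$$S_\varepsilon(\theta)=\{x\in F(\theta):\langle c,x\rangle<v^P(\theta)+\varepsilon\},\qquad T_\varepsilon(\theta,x)=\{t:(Ax-b)(t)<\varepsilon\}.$$

For measurable $E\subset T$, write $A_Ex=1_E\,Ax$, and let $L_1^+(E)$ be the set of nonnegative integrable functions vanishing off $E$. We introduce two conditions on $\theta$.

**(WC)** There is $\varepsilon>0$ such that $A_E$ is weakly compact whenever $E=T_\varepsilon(\theta,x)$ with $x\in S_\varepsilon(\theta)$.

**(FC)** There is $\varepsilon>0$ such that $L_\infty(E)$ is finite dimensional whenever $E=T_\varepsilon(\theta,x)$ with $x\in S_\varepsilon(\theta)$.

Both conditions persist when $\varepsilon$ is decreased, and (FC) implies (WC). In the discrete case, (FC) says that these sets $E$ are finite. By the theorems of Gantmacher and Krein, (WC) then says that the sets $\{a_t:t\in E\}$ are relatively weakly compact in $X^*$.

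**Lemma 2** (Persistence) *The following statements hold with respect to perturbations of all the data, unless otherwise indicated.*

(i) *The set of parameters satisfying (2) is open, and $v^P$ and $v^{**}$ are upper semicontinuous on it.*

(ii) *The set $\Omega$ is open and $v^P$ is continuous on it. Consequently, $\{\theta\in\Omega:v^{**}(\theta)=v^P(\theta)\}$ is closed in $\Omega$.*

(iii) *At a regular parameter, (FC) is preserved by small perturbations of $(A,b,c)$, and (WC) by small perturbations of $(b,c)$.*

**Proof** (i) Openness is clear. If $z$ is feasible for $P$ or $P^{**}$ and $0<\tau<1$, then $(1-\tau)z+\tau\hat x$ has slack at least $\tau\sigma$. It is therefore feasible for all nearby parameters. Letting $\tau\to0$ gives upper semicontinuity.

(ii) Let $\theta\in\Omega$, let $d=\|\theta'-\theta\|$ be small, and let $x'\in F(\theta')$. Then $Ax'-b\ge-d(1+\|x'\|)$, so

$$x:=\frac{x'+\tau\hat x}{1+\tau}\in F(\theta),\qquad\text{where }\tau:=\frac{d(1+\|x'\|)}{\sigma}.$$

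Applying (3) to $x$ and multiplying by $1+\tau$, we obtain

$$\langle c',x'\rangle\ge\kappa\|x'\|-m-Ld(1+\|x'\|),$$

with $L$ independent of $\theta'$ and $x'$. For small $d$, the parameter $\theta'$ is thus regular with constants $\kappa/2$ and $m+1$. By (i), the sets $S_1(\theta')$ then lie in a fixed ball. Hence there is $L'$ such that, for all $x'\in S_1(\theta')$,

$$|\langle c,x\rangle-\langle c',x'\rangle|\le L'd,\qquad\|(Ax-b)-(A'x'-b')\|_\infty\le L'd. \tag{5}$$

It follows that $v^P(\theta)\le v^P(\theta')+L'd$, and with (i) this proves continuity. The last assertion holds because $v^P-v^{**}$ is nonnegative and lower semicontinuous on $\Omega$.

(iii) Let $0<\varepsilon\le1$, and let $\theta'$ be close to $\theta$. By (5) and the continuity of $v^P$, each $x'\in S_{\varepsilon/2}(\theta')$ yields $x\in S_\varepsilon(\theta)$ with $T_{\varepsilon/2}(\theta',x')\subset T_\varepsilon(\theta,x)$. □

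**Proposition 3** (Weak compactness closes the gap) *If $\theta$ is regular and satisfies (WC), then $v^{**}(\theta)=v^P(\theta)$.*

**Proof** Write $v=v^P(\theta)$ and suppose that $v^{**}(\theta)<v$. Moving a suitable feasible point of $P^{**}$ slightly towards $\hat x$, we find $z\in X^{**}$ and $\gamma>0$ such that

$$\widehat Az\ge b+\gamma,\qquad\langle c,z\rangle<v-2\gamma.$$

Let $\varepsilon$ be as in (WC). Choose $R\ge\|z\|$ with $S_\varepsilon(\theta)\subset RB_X$, and $\tau\in(0,1)$ with $2\tau R\|A\|\le\varepsilon$.

Take $x\in S_\varepsilon(\theta)$ and put $E=T_\varepsilon(\theta,x)$. The operator $U=(A_E,c):X\to L_\infty\times\mathbb R$ is weakly compact. By Goldstine's theorem, some net $(y_\alpha)$ in $RB_X$ converges weak* to $z$. A subnet of $(Uy_\alpha)$ converges weakly. Testing against $L_1\times\mathbb R$ identifies its limit as $(1_E\widehat Az,\langle c,z\rangle)$. By Mazur's theorem, this point lies in $\operatorname{cl}U(RB_X)$. So there is $y\in RB_X$ such that $Ay\ge b$ on $E$ and $\langle c,y\rangle<v-\gamma$.

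The point $x+\tau(y-x)$ satisfies the constraints on $E$ by convexity. Off $E$, its slack is at least $\varepsilon-2\tau R\|A\|\ge0$. Therefore

$$v\le(1-\tau)\langle c,x\rangle+\tau(v-\gamma).$$

Since $\tau$ does not depend on $x$, taking the infimum over $x\in S_\varepsilon(\theta)$ gives $v\le v-\tau\gamma$, a contradiction. □

We turn to the converse. For $\eta>0$, call $x\in X$ an *$\eta$-obstruction* for $\theta$ if, with $E=T_\eta(\theta,x)$,

$$Ax-b\ge-\eta,\qquad\operatorname{dist}\big(c,A^\top L_1^+(E)\big)<\eta,\qquad A_E\text{ is not weakly compact}.$$

The first two requirements are approximate Karush–Kuhn–Tucker conditions at $x$. The next proof moves the nearly active constraints so that they all pass through a point of $X^{**}\setminus X$.

**Proposition 4** (An obstruction opens a gap) *If $\theta$ has an $\eta$-obstruction and $\eta'>\eta$, then there is $\theta'=(A,b',c')$ with $\|\theta'-\theta\|<\eta'$ and $v^{**}(\theta')<v^P(\theta')$.*

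**Proof** Let $x$ and $E$ be as in the definition, and choose $\lambda\in L_1^+(E)$ with $\|c-A^\top\lambda\|<\eta$. The bounded set

$$M=\{A^\top\nu:\nu\in L_1^+(E),\ \|\nu\|_1\le1\}$$

is not relatively weakly compact. Otherwise the operator $\nu\mapsto A^\top(1_E\nu)$ would be weakly compact, and so would its adjoint, which extends $A_E$.

Hence the weak* closure of $M$ in $X^{***}$ contains some $\varphi\notin X^*$. Let $f\in X^*$ be the restriction of $\varphi$ to $X$. Since $\varphi\ne f$ on $X^{**}$, we can choose $y\in X^{**}$ such that

$$\gamma:=\langle\varphi-f,y\rangle>0,\qquad\|A\|\,\|y\|<\min\{\eta,\eta'-\eta\}.$$

Put $z=x+y$ and

$$b'=1_E\widehat Az+1_{T\setminus E}\,b,\qquad c'=A^\top\lambda+\tau f,$$

where $\tau>0$ is so small that $\|c'-c\|<\eta$. Since $|Ax-b|\le\eta$ on $E$, we have $\|b'-b\|_\infty<\eta'$. Since $Ax-b\ge\eta$ off $E$, we have $\widehat Az\ge b'$. Thus $v^{**}(\theta')\le\langle c',z\rangle$.

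Now let $x'\in F(\theta')$. Then $Ax'\ge\widehat Az$ on $E$. So $\langle u,x'\rangle\ge\langle u,z\rangle$ for $u=A^\top\lambda$ and for every $u\in M$. Letting $u\in M$ tend to $\varphi$ gives

$$\langle f,x'\rangle=\langle\varphi,x'\rangle\ge\langle\varphi,z\rangle=\langle f,z\rangle+\gamma.$$

Consequently $v^P(\theta')\ge\langle c',z\rangle+\tau\gamma>v^{**}(\theta')$. □

**Lemma 5** (Existence of obstructions) *Suppose that $v^{**}(\theta)=v^P(\theta)\in\mathbb R$, and let $\eta>0$.*

(i) *If (WC) fails, then $\theta$ has an $\eta$-obstruction.*

(ii) *If (FC) fails and $X$ is not reflexive, then $(A',b,c)$ has an $\eta$-obstruction for some $A'$ with $\|A'-A\|<\eta$.*

**Proof** Choose $0<\varepsilon\le\eta$ with $2\varepsilon\|A\|<\eta^2$. Let $x\in S_\varepsilon(\theta)$ and $E=T_\eta(\theta,x)$. By Lemma 1(i), $(c,v^P(\theta))\in\operatorname{cl}K_1(\theta)$. Hence there is $\nu\in\Lambda$ such that

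$$\|c-A^\top\nu\|<\eta/2,\qquad\int\nu(Ax-b)\,d\mu<\varepsilon.$$

The second inequality gives $\int_{T\setminus E}\nu\,d\mu\le\varepsilon/\eta$. Thus $\lambda=1_E\nu$ satisfies

$$\|c-A^\top\lambda\|<\eta. \tag{6}$$

(i) Since $E\supset T_\varepsilon(\theta,x)$, we can choose $x$ so that $A_E$ is not weakly compact. By (6), this $x$ is an $\eta$-obstruction.

(ii) Choose $x$ so that $L_\infty(E)$ is infinite dimensional. Then $E$ contains disjoint sets $E_1,E_2,\dots$ of finite positive measure. The subspace $\{f\in X^*:\langle f,x\rangle=0\}$ is not reflexive. It therefore contains a bounded sequence $(f_n)$ without weakly convergent subsequences.

Define $U:X\to L_\infty$ by $Uy=\langle f_n,y\rangle$ on $E_n$ and $Uy=0$ elsewhere. Then $Ux=0$. Moreover, $U$ is not weakly compact, because $U^\top(1_{E_n}/\mu(E_n))=f_n$. So $A_E+\tau U$ is weakly compact for at most one $\tau$. For any other sufficiently small $\tau$, the operator $A'=A+\tau U$ still satisfies (6), and $x$ is an $\eta$-obstruction for $(A',b,c)$. □

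## 4 Characterization of 0-stability

**Theorem 6** (0-stability in Scenario 4) *Let $\theta=(A,b,c)$, with $A$ bounded. In Scenario 4 the following statements are equivalent:*

(i) *$g_1$ is 0-stable around $\theta$.*

(ii) *$v^{**}=v^P\in\mathbb R$ on a neighborhood of $\theta$.*

(iii) *$\theta$ is regular and satisfies (WC).*

*In the discrete case, $g$ is 0-stable around $\theta$ if and only if (iii) holds and $\operatorname{int}K(\theta)\ne\emptyset$.*

**Proof** By (1), (i) implies (ii).

Assume (ii). The system $Ax\ge b+\delta$ is consistent for small $\delta>0$, and $v^P(A,b,\cdot)$ is finite near $c$. So $\theta$ is regular. If (WC) failed, Lemma 5(i) and Proposition 4 would give parameters arbitrarily close to $\theta$ with $v^{**}<v^P$. Thus (iii) holds.

Assume (iii). By Lemma 2, (iii) holds on a neighborhood of $\theta$. Proposition 3 gives (ii), and Lemma 1(ii) then gives (i). If moreover $\operatorname{int}K(\theta)\ne\emptyset$, parts (ii) and (iii) of Lemma 1 show that $g=0$ near $\theta$.

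Finally, if $g$ is 0-stable, then so is $g_1$, and (iii) holds. Also $v^D(A,b,\cdot)=v^P(A,b,\cdot)$ exceeds some $\beta\in\mathbb R$ on a neighborhood $O$ of $c$. Hence $O\times(-\infty,\beta]\subset K(\theta)$. □

By (ii), the necessity of (WC) does not depend on the choice between $D$ and $D_1$. It applies to every dual problem whose value is at most $v^{**}$.

The next formula is in the spirit of the distance to ill-posedness of [2]. Let $\rho(\theta)$ be the supremum of the radii of the open balls around $\theta$, in Scenario 4, on which $g_1=0$.

**Theorem 7** (The radius of 0-stability) *If $g_1$ is 0-stable around $\theta$ in Scenario 4, then $\rho(\theta)=\min\{\rho_1,\rho_2,\rho_3\}$, where*

$$\begin{aligned}
\rho_1&=\sup_{x\in X}\ \operatorname{ess\,inf}(Ax-b),\\
\rho_2&=\inf\{\|c'-c\|:v^P(A,b,c')=-\infty\},\\
\rho_3&=\inf\{\eta>0:\theta\text{ has an }\eta\text{-obstruction}\},
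\end{aligned}$$

*and $\inf\emptyset=+\infty$. In the discrete case, if $\operatorname{int}K(\theta)\neq\emptyset$, the radius for $g$ is the same.*

**Proof** Let $\rho_0$ denote the minimum. Clearly $\rho(\theta)\le\min\{\rho_1,\rho_2\}$, and $\rho(\theta)\le\rho_3$ by Proposition 4.

Let $V$ be the open ball of radius $\rho_0$ around $\theta$. Take $\theta'=(A,b',c')\in V$ and put $d=\|\theta'-\theta\|$. Condition (2) holds with some $\sigma>d$. Hence $\hat x$ is a strong Slater point for $\theta'$, and $(x'+\hat x)/2\in F(\theta)$ for every $x'\in F(\theta')$. So $v^P(A,b',\cdot)$ is finite on the open ball of radius $\rho_2$ around $c$. This proves that $V\subset\Omega$.

The set $N=\{\theta'\in V:v^{**}(\theta')=v^P(\theta')\}$ contains $\theta$, and it is closed in $V$ by Lemma 2(ii). Suppose that (WC) fails at some $\theta'\in N$, at distance $d$ from $\theta$. By Lemma 5(i), $\theta'$ has an $\eta$-obstruction $x$ with $\eta+d<\rho_0$. Since $T_\eta(\theta',x)\subset T_{\eta+d}(\theta,x)$, the point $x$ is an $(\eta+d)$-obstruction for $\theta$. This contradicts the definition of $\rho_3$.

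By Theorem 6, $N$ is therefore open and $g_1=0$ on $N$. Since $V$ is connected, $N=V$. The assertion about $g$ follows from (1) and Lemma 1. □

When all the data vary, only $g_1$ is of interest. Indeed, if $\dim X=\infty$, one can move all the $a_t$ slightly into a dense hyperplane of $X^*$ and move $c$ out of it, which makes $D$ inconsistent.

**Theorem 8** (0-stability in Scenario 1) *Let $\theta=(A,b,c)$, with $A$ bounded. In Scenario 1 the following statements are equivalent:*

(i) *$g_1$ is 0-stable around $\theta$.*

(ii) *$v^{**}=v^P\in\mathbb R$ on a neighborhood of $\theta$.*

(iii) *$\theta$ is regular, and either $X$ is reflexive or (FC) holds.*

**Proof** As before, (i) implies (ii), and (ii) implies regularity. If $X$ is not reflexive and (FC) fails, Lemma 5(ii) and Proposition 4 contradict (ii).

Under (iii), Lemma 2 shows that all nearby parameters are regular and satisfy (WC), which is automatic for reflexive $X$. Theorem 6 gives $g_1=0$ at each of them. □

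The following example shows that even weak* closedness of $K(\theta)$, together with the necessary conditions of [10], does not imply 0-stability.

**Example 9** In the discrete case, let $T=B_{X^*}$, $a_t=t$ and $b_t=-1$, with $c$ arbitrary. Then $F(\theta)=B_X$ and $\theta$ is regular. The cone $K(\theta)=\{(u,s):s\le-\|u\|\}$ is weak* closed and has interior points, and $g(\theta)=0$.

Each $S_\varepsilon(\theta)$ contains a unit vector $x$, and $T_\varepsilon(\theta,x)$ then contains a ball of $X^*$. So (WC) holds if and only if $X$ is reflexive. If $X$ is not reflexive, Theorem 6 and Lemma 2(ii) give nonempty open sets of pairs $(b',c')$, arbitrarily close to $(b,c)$, on which $0<g_1\le g<\infty$.

**Example 10** Boundedness of the $a_t$ is needed to make uniform perturbations meaningful. Let $T=X^*$, $a_t=t$ and $b_t=-1$. If $\|b'-b\|_\infty<1$, the feasible set is $\{0\}$. For any $c'$, the multiplier $1/n$ at the index $t=nc'$ is dual feasible, with value at least $-2/n$. Thus $g$ is trivially 0-stable in Scenario 4, whatever the space $X$.

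## 5 Decision spaces that admit a stable problem

Given a bounded set $G\subset X^*$ and $r\in(0,1)$, put

$$C=\{x\in X:\langle f,x\rangle\le1\text{ for all }f\in G\},\qquad G(x)=\{f\in G:\langle f,x\rangle>r\}.$$

We say that $X$ has the *weakly compact slice property* **(WS)** if $G$ and $r$ can be chosen so that $C$ is bounded and $G(x)$ is relatively weakly compact for every $x\in C$. If these slices can be taken finite, $X$ has the *finite slice property* **(FS)**. Both properties are isomorphic invariants, and they pass to closed subspaces by restriction of functionals.

**Theorem 11** (Existence of stable problems) *For a Banach space $X$, the following statements are equivalent:*

(i) *In Scenario 4, $g$ is 0-stable around some discrete parameter with bounded constraint functionals.*

(ii) *In Scenario 4, $g_1$ is 0-stable around some parameter, for some measure $\mu$.*

(iii) *$X$ has (WS).*

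*In Scenario 1, $g_1$ is 0-stable around some parameter, for some $\mu$, if and only if $X$ is reflexive or has (FS).*

**Proof** By (1), (i) implies (ii).

Assume (ii). By Theorem 6, there is a regular $\theta$ satisfying (WC) with some $\varepsilon$. Convex combinations give a strong Slater point in $S_{\varepsilon/2}(\theta)$. After translating this point to the origin, we have $b\le-\sigma<0$ and $v^P(\theta)>-\varepsilon/2$. The operator $Hx=(Ax)/b$ is bounded, and $F(\theta)=\{x:Hx\le1\}$.

Represent $L_\infty$ as the algebra of continuous functions on a compact space, and let $\chi$ range over the point evaluations. Put

$$G=\{\chi\circ H\}_\chi\cup\{2c/\varepsilon\}.$$

Then $C=\{x\in F(\theta):\langle c,x\rangle\le\varepsilon/2\}\subset S_\varepsilon(\theta)$, so $C\subset RB_X$ for some $R$. Choose $r\in(1/2,1)$ with $2R\|A\|(1-r)<\varepsilon$.

Let $x\in C$ and $E=\{t:(Hx)(t)>r\}$. On $E$ we have $|b|\le2R\|A\|$, and hence

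$$Ax-b=|b|(1-Hx)<\varepsilon.$$

Thus $E\subset T_\varepsilon(\theta,x)$, and $H_E=1_EH$ is weakly compact. If $\chi(Hx)>r$, then $\chi(1_E)=1$, since otherwise $\chi(Hx)=\chi(1_{T\setminus E}Hx)\le r$. In that case $\chi\circ H=H_E^*\chi$. Therefore

$$G(x)\subset H_E^*(B_{L_\infty^*})\cup\{2c/\varepsilon\},$$

which is relatively weakly compact by Gantmacher's theorem. This proves (iii). If (FC) holds with the same $\varepsilon$, only finitely many $\chi$ satisfy $\chi(1_E)=1$, and we obtain (FS).

Assume (iii). Take $T=G$ with the counting measure, $a_f=-f$, $b_f=-1$, and any $c$. Then $F(\theta)=C$, the parameter is regular, and $T_{1-r}(\theta,x)=G(x)$. So (WC) holds, and (FC) holds if the slices are finite.

To obtain (i), first enlarge $G$ by the ball $(r/R)B_{X^*}$, where $C\subset RB_X$. This changes neither $C$ nor the slices at points of $C$, and it ensures that $\operatorname{int}K(\theta)\ne\emptyset$. Theorem 6 now applies.

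The last assertion follows from the two observations on (FC), Theorem 8 and Example 9. □

The $c_0$-sum $(\bigoplus_kY_k)_{c_0}$ consists of the sequences $(y_k)$ with $y_k\in Y_k$ and $\|y_k\|\to0$, under the supremum norm. We need the following form of the lemma of Davis, Figiel, Johnson and Pełczyński [4, Lemma 1]. If $W$ is an absolutely convex weakly compact subset of a Banach space $Y$, there is a reflexive space $Z$, continuously included in $Y$, such that

$$W\subset B_Z\subset2^nW+2^{-n}B_Y\qquad(n\ge1). \tag{7}$$

Property (FS) is a variant of one of the notions of polyhedrality in [7,9]. Its connection with subspaces of $c_0$ belongs to that theory (see also [12]), and we claim no novelty for that connection. We include the proof because one argument serves for both properties.

**Theorem 12** (Separable decision spaces) *Let $X$ be separable.*

(i) *$X$ has (WS) if and only if it embeds in a $c_0$-sum of reflexive spaces.*

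(ii) *$X$ has (FS) if and only if it embeds in $c_0$.*

*Consequently, among problems with bounded constraint operator, $X$ admits a 0-stable one in Scenario 4, for either dual, if and only if it embeds in a $c_0$-sum of reflexive spaces. It admits a 0-stable one in Scenario 1, for the integral dual, if and only if it is reflexive or embeds in $c_0$.*

**Proof** Suppose that $X\subset(\bigoplus Y_k)_{c_0}$ with every $Y_k$ reflexive. Let $G$ consist of the functionals $x\mapsto\langle u,x_k\rangle$, with $k\ge1$ and $u\in B_{Y_k^*}$, and let $r=1/2$. Then $C=B_X$. Each slice involves only finitely many $k$, so it is relatively weakly compact. If $X\subset c_0$, the coordinate functionals and their negatives give (FS).

Conversely, let $G$ and $r$ witness (WS), with $C\subset RB_X$. The set $C$ is a neighborhood of the origin. Its gauge $p(x)=\sup_{f\in G}\langle f,x\rangle$ satisfies $p(x)\ge\|x\|/R$. Its polar

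$$C^\circ=\{f\in X^*:\langle f,x\rangle\le1\text{ for all }x\in C\}$$

is weak* compact and contains $G$. Let $(x_j)$ be dense in $C$. The norm $|f|_*=\sum_j2^{-j}|\langle f,x_j\rangle|$ induces the weak* topology on bounded subsets of $X^*$.

*Step 1: weakly compact pieces approaching $rC^\circ$.* Put

$$M_k=G(x_k)\setminus\bigcup_{j<k}G(x_j),\qquad\eta_k=\sup_{f\in M_k}\ \min_{h\in rC^\circ}|f-h|_*,$$

with $\eta_k=0$ if $M_k$ is empty. Each $M_k$ is relatively weakly compact.

Suppose that $f_i\in M_{k_i}$ and $k_i\to\infty$. Every weak* cluster point $f$ of $(f_i)$ satisfies $\langle f,x_j\rangle\le r$ for all $j$, and hence lies in $rC^\circ$. By weak* compactness, $\eta_k\to0$.

*Step 2: translating the pieces towards the origin.* Let $N_k\subset rC^\circ$ be a finite $1/k$-net of $rC^\circ$ for $|\cdot|_*$, and define

$$W_k=\{0\}\cup\{f-h:\ f\in M_k,\ h\in N_k,\ |f-h|_*\le\eta_k+1/k\}.$$

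These sets are uniformly bounded. They are relatively weakly compact because each $N_k$ is finite. By Step 1, the seminorms $q_k(x)=\sup_{w\in W_k}|\langle w,x\rangle|$ satisfy, for some $L$ and all $x\in X$,

$$q_k(x)\le L\|x\|,\qquad\lim_kq_k(x)=0. \tag{8}$$

Let $p(x)=1$ and $f\in G(x)$. By the density of $(x_j)$, the functional $f$ belongs to some $M_k$. Then $f-h\in W_k$ for some $h\in N_k$, so $q_k(x)\ge\langle f,x\rangle-r$. Taking the supremum over $f$ and using homogeneity, we get

$$\sup_kq_k(x)\ge(1-r)p(x)\ge\frac{1-r}{R}\|x\|\qquad(x\in X). \tag{9}$$

If the slices are finite, so is every $W_k$. Listing the elements of $W_1,W_2,\dots$ consecutively then embeds $X$ in $c_0$, by (8) and (9).

*Step 3: the reflexive summands.* By Krein's theorem, the closed absolutely convex hull of $W_k$ is weakly compact. Apply (7) to it, obtaining a reflexive space $Z_k\subset X^*$. Define $J_k:X\to Z_k^*$ by $(J_kx)(u)=\langle u,x\rangle$. Then

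$$q_k(x)\le\|J_kx\|\le2^nq_k(x)+2^{-n}\|x\|\qquad(n\ge1).$$

By (8), the $J_k$ are uniformly bounded and $\|J_kx\|\to0$ for every $x$. By (9), the map $x\mapsto(J_kx)_k$ embeds $X$ in $(\bigoplus Z_k^*)_{c_0}$.

The final assertions follow from Theorem 11. □

The next two results do not assume separability.

**Corollary 13** (Spaces without stable problems) *If $X$ has (WS), every nonreflexive closed subspace of $X$ contains a copy of $c_0$. In particular, (WS) fails for every space containing $\ell_1$ and for every nonreflexive dual space. This includes $\ell_1$, $\ell_\infty$, $L_1[0,1]$, $L_\infty[0,1]$, $C[0,1]$ and the space of finite signed Borel measures on $[0,1]$.*

**Proof** A nonreflexive closed subspace contains a separable nonreflexive closed subspace $Y$. By Theorem 12, we may assume that $Y\subset(\bigoplus Y_k)_{c_0}$ with every $Y_k$ reflexive.

The projection $\pi_n$ onto the first $n$ summands is not bounded below on $Y$, since its range is reflexive. Choose unit vectors $y_n\in Y$ with $\|\pi_ny_n\|<2^{-n}$. A subsequence is an arbitrarily small summable perturbation of a sequence of unit vectors supported on disjoint blocks of summands. It therefore spans a copy of $c_0$.

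Finally, $\ell_1$ does not contain $c_0$. By the Bessaga–Pełczyński theorem, a dual space containing $c_0$ contains $\ell_\infty$, and hence $\ell_1$. □

For a compact Hausdorff space $Q$, let $Q^{(0)}=Q$, and let $Q^{(n+1)}$ be the set of accumulation points of $Q^{(n)}$.

**Proposition 14** (Spaces of continuous functions) *The space $C(Q)$ has (WS) if and only if $Q^{(n)}=\emptyset$ for some finite $n$. In that case it also has (FS).*

**Proof** Suppose that $Q^{(n)}=\emptyset$. We use the standard weighting by Cantor–Bendixson rank. Let $h(q)$ be the largest $j$ with $q\in Q^{(j)}$, and take $G=\{\pm2^{h(q)}\delta_q:q\in Q\}$ and $r=3/4$. Then

$$C=\{x:|x(q)|\le2^{-h(q)}\text{ for all }q\in Q\}.$$

If $G(x)$ were infinite for some $x\in C$, there would be infinitely many points of a common rank $j$ at which $|x|>\frac34\,2^{-j}$. They would accumulate at a point of $Q^{(j+1)}$, where $|x|\le\frac12\,2^{-j}$. This is impossible, so (FS) holds.

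Conversely, let $G$ and $r$ witness (WS), and let $p$ be the gauge of $C$. Fix $s>0$ with $s\sup_{f\in G}\|f\|\le(1-r)/2$.

We claim that if $p(x)<1$ and the continuous functions $0\le y_i\le s$ have disjoint supports, then $p(x+y_i)<1$ for large $i$. Indeed, $(y_i)$ is weakly null. By the Dunford–Pettis property of $C(Q)$, it tends to zero uniformly on $G(x)$. For $f\in G\setminus G(x)$ we have $\langle f,x+y_i\rangle\le(1+r)/2$. This proves the claim.

Suppose that $Q^{(n)}\ne\emptyset$. For $j=0,\dots,n$, we construct $x_j$ with $p(x_j)<1$, and an open set $V_j$ meeting $Q^{(n-j)}$ on which $x_j\ge js$. Start with $x_0=0$ and $V_0=Q$.

If $j<n$, the set $V_j\cap Q^{(n-j-1)}$ is infinite. So $V_j$ contains infinitely many disjoint open sets $O_i$ meeting $Q^{(n-j-1)}$. Choose a continuous function $0\le y_i\le s$, supported in $O_i$ and equal to $s$ on an open neighborhood $O_i'$ of a point of $Q^{(n-j-1)}$. By the claim, $x_{j+1}=x_j+y_i$ and $V_{j+1}=O_i'$ work for large $i$.

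Thus $C$ contains a point of norm at least $ns$. Since $C$ is bounded, this is possible for only finitely many $n$. □

**Remark** Separability cannot be omitted from Theorem 12, even if uncountable $c_0$-sums are allowed. There is a compact space $Q$ with $Q^{(3)}=\emptyset$ such that $C(Q)$ contains an uncomplemented copy of $c_0$ [14]. This space has (FS). It does not embed in a $c_0$-sum of reflexive spaces, because such a sum is weakly compactly generated, so every copy of $c_0$ in it is complemented [8].

## 6 Generic duality gaps

On a reflexive space, Theorem 6 gives $g_1=0$ at every regular parameter. On a nonreflexive space with (WS), stable zero gaps and stable positive gaps both occur, by Theorem 11 and Example 9. On all remaining spaces, a zero gap is exceptional for every bounded constraint operator.

Let $\Theta_{cc}$ denote the set of parameters at which $P$ and the dual under consideration ($D$ or $D_1$) are both consistent.

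**Theorem 15** (Generic failure of duality) *Suppose that $X$ fails (WS). Fix $\mu$ and a bounded operator $A:X\to L_\infty$, and consider Scenario 4. The following statements hold for $D_1$ and, in the discrete case, for $D$.*

(i) *The inequality $v^{**}<v^P$ holds on an open dense subset of $\Omega$. In particular, the duality gap is finite and positive on an open dense subset of $\operatorname{int}\Theta_{cc}$.*

(ii) *The parameters with zero duality gap form a meagre subset of $\Theta$.*

(iii) *For every $b$, the objectives $c$ for which the gap is 0-stable around $(A,b,c)$ in Scenario 6 form a meagre subset of $X^*$.*

*For $D_1$, statements (i) and (ii) also hold in Scenario 1 whenever $X$ is nonreflexive and fails (FS).*

**Proof** (i) The set $N=\{\theta\in\Omega:v^{**}(\theta)=v^P(\theta)\}$ is closed in $\Omega$ by Lemma 2(ii). It has empty interior by Theorem 11, together with Theorem 6 in Scenario 4 or Theorem 8 in Scenario 1.

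If $\theta\in\operatorname{int}\Theta_{cc}$, then (2) holds, and weak duality makes $v^P(A,b,\cdot)$ finite near $c$. So $\operatorname{int}\Theta_{cc}\subset\Omega$, and (1) completes the proof.

(ii) Let $\Xi$ be the open set of parameters satisfying (2). Every parameter with consistent primal problem lies in $\operatorname{cl}\Xi$, as one sees by lowering $b$ slightly. By Lemma 2(i), the sets

$$\Xi_n=\{\theta\in\Xi:v^P(\theta)\ge-n\}$$

are closed in $\Xi$. Moreover, $\operatorname{int}\Xi_n\subset\Omega$. The parameters with zero gap therefore belong to

$$N\ \cup\ (\operatorname{cl}\Xi\setminus\Xi)\ \cup\ \bigcup_n(\Xi_n\setminus\operatorname{int}\Xi_n),$$

which is a countable union of nowhere dense sets.

(iii) By (1), it suffices to treat $g_1$. The objectives in question belong to the union of the sets

$$\Gamma_n=\{c:\ v^P(A,b,c)\ge-n,\text{ and }g_1(A,b',c)=0\text{ whenever }\|b'-b\|_\infty\le1/n\}.$$

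Suppose that some $\Gamma_n$ is dense in a nonempty open set $O\subset X^*$. Then (2) holds, and $v^P(A,b,\cdot)\ge-n$ on $O$ by upper semicontinuity. So $(A,b,c_0)$ is regular for every $c_0\in O$. A small neighborhood of such a parameter lies in $\Omega$, and $N$ is dense in that neighborhood. This contradicts (i). Hence every $\Gamma_n$ is nowhere dense. □
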